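# Global Bandits with an Arbitrarily Varying Parameter

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a global bandit, the expected reward of every arm is a known function of one hidden parameter. Existing guarantees require this parameter to be constant or to move slowly, although in the motivating applications each patient or customer has a parameter of their own. We let the parameter change arbitrarily at every step and compete with the best fixed arm. For a scalar parameter and Lipschitz reward functions, we show that the minimax regret over all arm sets is $\tilde\Theta(T^{3/4})$. More generally, we determine the minimax regret up to logarithmic factors for every number of arms, every dimension $d$ and every Sobolev smoothness $\alpha>d/2$. When the number of arms is unrestricted, it is $T^{1/2+d/(4\alpha)}$ for $\alpha\le d$ and $T^{1/2+d/(2\alpha+2d)}$ for $\alpha\ge d$. The policy that attains these rates weighs regret against information at several resolutions at once. Finally, we show that rougher rewards are far harder: for Lipschitz functions in dimension $d$, the regret can be $T^{1-2^{-\Omega(d)}}$.

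## I. Introduction

In a multi-armed bandit (MAB) problem, a learner repeatedly selects an arm and observes only that arm's reward. With many arms, learning is feasible only if the reward of one arm says something about the others. Atan, Tekin and van der Schaar [1] proposed *global bandits* (GB) to model this. Arm $k$ has expected reward $\mu_k(\theta)$, where $\mu_k$ is a known, monotone, Hölder continuous function and $\theta\in[0,1]$ is unknown. Their greedy policy estimates $\theta$ and selects the best arm for the estimate. They also give a variant for a slowly drifting parameter.

In many applications the parameter does not drift slowly, because it belongs to the individual who is being served.

**Example 1:** Patient $t$ has an unobserved drug sensitivity $\theta_t$. An arm is a dosing schedule, and a pharmacological model gives the probability $\mu_k(\theta_t)$ that schedule $k$ succeeds. The number of schedules is exponential in their length, and consecutive patients need not be alike.

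**Example 2:** Customer $t$ has an unobserved taste vector $\theta_t\in[0,1]^d$. An arm is a price list for a catalogue, and a choice model gives its expected revenue $\mu_k(\theta_t)$. The seller does not know the mix of customers, which may itself change.

Estimating a single parameter fails in these problems. Let $\mu_1(\theta)=\theta/2$ and $\mu_2(\theta)=\theta^2/2+1/16$, and let $\theta_t$ be uniform on $\{0,1\}$. Arm 1 yields $1/4$ on average, which suggests $\theta=1/2$. At that value arm 2 would yield $3/16$, so the data appear to confirm arm 1. In fact arm 2 yields $5/16$. In general, the best arm need not be optimal for any single parameter value, so discretizing the parameter does not produce a short list of arms either.

We ask how much the known reward functions are worth when the parameter varies arbitrarily. We show that they still remove all dependence on the number of arms, and we find the optimal rate.

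Section II summarizes the results and Section III discusses earlier work. Section IV formulates the problem. Section V describes the policy, and Section VI gives upper and lower bounds on the regret. Section VII treats reward functions of low smoothness, and Section VIII concludes. The proofs are in the Appendices.

## II. Contribution and Key Results

Throughout, $K$ is the number of arms, $T$ is the horizon, and $\tilde O$ and $\tilde\Theta$ hide powers of $\log T$ but not of $\log K$.

- We show that the minimax regret for Sobolev reward functions is $\tilde\Theta\big(\sqrt{T\min\{K,K_{\rm eff}\}}\big)$, with an explicit *effective number of arms* $K_{\rm eff}$ (Theorems 1 and 2). The lower bound uses i.i.d. parameters, so a fixed heterogeneous population is as hard as an arbitrary sequence.
- For the reward functions of [1] with Hölder exponent $\gamma_2=1$, the minimax regret over all arm sets is $\tilde\Theta(T^{3/4})$. For $\gamma_2<1$ we locate the exponent between $1-\frac{\gamma_2}{1+3\gamma_2}$ and $1-\frac{\gamma_2}{2+2\gamma_2}$ (Theorem 3).
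- We propose the *Multiscale Information Policy* (MIP). Its analysis shows that the dimension of the problem and the entropy of the best arm cannot both be at their worst at the same resolution. The usual analyses multiply the two worst cases and lose a power of $T$.
- For Lipschitz rewards in dimension $d$, we prove a lower bound of $T^{1-2^{-\Omega(d)}}$ (Theorem 4). In contrast, $O(T^{1-1/(d+2)})$ is attainable if the parameter is constant, or if it is revealed after each step.

## III. Related Work

### A. MAB with a Hidden Parameter

GB [1] generalize the linear model of [2]. Bounded regret and the success of greedy policies under general structures are studied in [3], [4], for a constant parameter. Latent bandits [5] and their non-stationary version [6] have finitely many hidden states that persist over time. An arbitrary sequence of hidden types from a finite set is treated for security games in [7]. With $n$ types, such problems are $n$-dimensional linear bandits, whose regret is $O(\sqrt{nT\log K})$ [8]. We have a continuum of types. Ignoring the structure gives $O(\sqrt{KT})$ [9].

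### B. Adversarial Kernel MAB

The closest line of work is adversarial kernel bandits [10], [11], for which near-optimal rates with Matérn kernels were obtained in [12], [13]. In that problem the learner selects a point and the adversary selects a smooth function. Here the roles are reversed, so the arm set is nonparametric and $\log K$ can be a power of $T$.

Exponential weights with a ridge estimator, the standard method there, leads to bounds of the form $\sqrt{T\,d_{\rm eff}\log K}$. For scalar Lipschitz rewards, the best regularization has effective dimension $d_{\rm eff}\approx\sqrt{T/\log K}$. Such a bound therefore gives $T^{3/4}(\log K)^{1/4}$, or $T^{4/5}$ after the arms are replaced by a net. We show that the right answer is $T^{3/4}$.

### C. Information-theoretic Regret Analysis

We build on the information ratio of Russo and Van Roy [14], who bound one-step regret by comparing a trace with a Frobenius norm. Compressed learning targets appear in [15], and a chain of quantized targets in [16]. The conversion of an information inequality into a policy is the exploration-by-optimization method of Lattimore and György [17]. Lemma 1 is a variant of the information-theoretic argument for Eldan's stochastic localization in [18]. What is new is to localize the best arm against the *current parameter*, and to turn this into faster eigenvalue decay at finer resolutions.

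**Table 1.** Comparison for scalar Lipschitz reward functions.

| | Parameter sequence | Regret |
|---|---|---|
| GB [1] | constant | $\tilde O(\sqrt{KT})$ |
| GB [1] | speed at most $1/\tau$ | per-step regret against the current best arm vanishes as $\tau\to\infty$ |
| Unstructured MAB [9] | arbitrary | $O(\sqrt{KT})$ |
| Bounds of the form $\sqrt{Td_{\rm eff}\log K}$ | arbitrary | $\tilde O(T^{4/5})$ |
| This paper | arbitrary | $\tilde\Theta(T^{3/4})$ |

## IV. Problem Formulation

### A. Arms, Reward Functions and Smoothness

The parameter set is $\Theta=[0,1]^d$ and the arm set is $\mathcal K=\{1,\dots,K\}$, with $K\ge2$. The learner knows the reward functions $\mu_k:\Theta\to[0,1]$ and the horizon $T\ge3$. For a function $f$ on $\Theta$, let

$$\|f\|_\alpha^2=\min\sum_{\xi\in\mathbb Z^d}(1+|\xi|^2)^\alpha|c_\xi|^2,$$

where the minimum is over all expansions $f(\theta)=\sum_\xi c_\xi e^{\mathrm i\pi\xi\cdot\theta}$ valid on $\Theta$. This is equivalent to the usual norm of the Sobolev space $H^\alpha(\Theta)$.

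**Assumption 1.** There are known $\alpha>d/2$ and $B\ge1$ such that $\|\mu_k\|_\alpha\le B$ for all $k$.

We write $s=\alpha/d>1/2$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on $d$ and $\alpha$ and may change from line to line. Every $C$ stays bounded when $\alpha$ ranges over a compact subset of $(d/2,\infty)$.

**Proposition 1.** Under Assumption 1, the following hold.

(i) There are $w_k\in\ell_2$ and $\phi:\Theta\to\ell_2$ such that
$$\mu_k(\theta)=\langle w_k,\phi(\theta)\rangle,\qquad \|w_k\|\le1,\qquad |\phi_i(\theta)|\le CB\,i^{-s}.$$

(ii) There is a finite grid $\Theta_0\subset\Theta$, with $H:=\log|\Theta_0|\in[1,C\log(BT)]$, such that every $\theta\in\Theta$ has a $\theta'\in\Theta_0$ with $\max_k|\mu_k(\theta)-\mu_k(\theta')|\le T^{-2}$.

The next proposition shows that all reward functions allowed in [1] satisfy Assumption 1.

**Proposition 2.** Let $\mu:[0,1]\to[0,1]$ satisfy $|\mu(\theta)-\mu(\theta')|\le D|\theta-\theta'|^{\gamma_2}$, where $0<\gamma_2\le1$.

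(i) If $\gamma_2=1$, then $\|\mu\|_1\le1+D$.

(ii) If $\mu$ is monotone and $0<\delta<\gamma_2/2$, then $\|\mu\|_{(1+\gamma_2)/2-\delta}^2\le1+5D/\delta$.

**Definition 1.** Let $\Lambda=\min\{\log_2K,\;T^{1/(2s+2)}\}$. The *effective number of arms* is

$$K_{\rm eff}=\begin{cases}T^{1/(2s)}&\text{if }s\le1,\\ T^{1/(2s)}\Lambda^{1-1/s}&\text{if }s>1.\end{cases}$$

### B. Definition of the Regret

A sequence $\boldsymbol\theta=(\theta_1,\dots,\theta_T)\in\Theta^T$ is fixed in advance and is never revealed. At time $t$ the learner selects an arm $I_t$. It observes a reward $X_t\in[0,1]$ whose conditional mean, given $I_t$ and the past, is $\mu_{I_t}(\theta_t)$. The regret is

$$\mathrm{Reg}(\boldsymbol\theta,T)=\max_{k\in\mathcal K}\ \mathbb E\sum_{t=1}^T\big(\mu_k(\theta_t)-\mu_{I_t}(\theta_t)\big).$$

For a constant sequence this is the regret of [1]. No policy can compete with the best arm of each step, as the arms $\theta$ and $1-\theta$ with i.i.d. uniform $\theta_t\in\{0,1\}$ show.

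## V. Multiscale Information Policy (MIP)

The MIP does not estimate the parameter. It measures its uncertainty about the best arm through noisy descriptions of that arm, which we call sketches.

Let $J=\lceil\log_2\Lambda\rceil+1$, so that $2\Lambda\le2^J<4\Lambda$. Give each arm a label $Q(k)$. If $\log_2K\le T^{1/(2s+2)}$, the label is $k$. Otherwise it is $(\lfloor Tw_{k,i}\rfloor)_{i\le2^J}$. Let $V$ be the span of $w_1,\dots,w_K$, and let $\zeta$ be a standard Gaussian vector in $V$. The *sketches* of arm $k$ are

$$S_j=2^{j/2}w_k+\zeta\quad(1\le j<J),\qquad S_J=\big(2^{J/2}w_k+\zeta,\;Q(k)\big).$$

For $1\le j\le J$, set

$$N_j=\big(4\sqrt T/2^j\big)^{1/s}\ge1,\qquad\kappa_j=\sqrt{TN_j/2^j}.$$

Write $\mathsf I$ for mutual information. For a distribution $p$ on $\mathcal K$ and a score vector $v\in\mathbb R^K$, define

$$U(p)=\sum_{j=1}^J\kappa_j\,\mathsf I(k;S_j)\quad\text{with }k\sim p,\qquad F(v)=\max_p\{\langle p,v\rangle+U(p)\}.$$

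The *uncertainty* $U$ is continuous and concave, and it vanishes at point masses. The function $F$ is convex, and $F(v)\ge v_k$ for every $k$.

At each step the MIP chooses a sampling distribution $\pi$ with full support and an update rule $\Delta:\mathcal K\times\{0,1\}\to\mathbb R^K$. Their cost against arm $k$ and parameter $\theta$ is

$$\Gamma_v(\pi,\Delta;k,\theta)=\mathbb E\big[\mu_k(\theta)-\mu_A(\theta)+F(v+\Delta(A,Y))-F(v)-\Delta_k(A,Y)\big],$$

where $A\sim\pi$ and $Y\sim\mathrm{Ber}(\mu_A(\theta))$.

> **Algorithm 1: The MIP**
>
> **Inputs:** $T$, $\alpha$, $B$ and the functions $\mu_k$. **Initialization:** $v_1=0$.
>
> For $t=1,\dots,T$:
> 1. Find $(\pi_t,\Delta_t)$ for which $\max_{k\in\mathcal K,\,\theta\in\Theta_0}\Gamma_{v_t}(\pi_t,\Delta_t;k,\theta)$ is within $1/T$ of its infimum.
> 2. Select $I_t\sim\pi_t$, observe $X_t$, and draw $Y_t\sim\mathrm{Ber}(X_t)$.
> 3. Set $v_{t+1}=v_t+\Delta_t(I_t,Y_t)$.

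Step 1 is a convex problem in the variables $\pi_a$ and $\pi_a\Delta(a,y)$, because the perspective of $F$ is convex. We make no claim about its running time.

## VI. Regret Analysis of the MIP

### A. Worst-case Regret Bound for the MIP

**Theorem 1.** Under Assumption 1, for every $\boldsymbol\theta\in\Theta^T$, the MIP satisfies

$$\mathrm{Reg}(\boldsymbol\theta,T)\le CB\sqrt{T\,K_{\rm eff}}\ \log^{3/2}(BT).$$

The proof splits the one-step regret according to the sketch that first explains it. Sketch $j$ holds about $2^j$ nats, so fine sketches take longer to learn. However, the current parameter holds at most $H$ nats. Once sketch $j$ is known, the parameter can shift the mean of the unexplained part of the best arm by only about $\sqrt{H2^{-j}}$. As a result, only $N_j$ directions matter at resolution $j$. That resolution costs about $\sqrt{TN_j2^j}$, and $K_{\rm eff}$ is of the order of $\max_jN_j2^j$.

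### B. Lower Bound on the Worst-case Regret

**Theorem 2.** Let $\alpha>d/2$, $K\ge2$ and $T\ge C$. There are $K$ reward functions satisfying Assumption 1 with $B=1$ such that, with Bernoulli rewards, every policy has

$$\sup_{\boldsymbol\theta}\mathrm{Reg}(\boldsymbol\theta,T)\ge c\sqrt{T\min\{K,K_{\rm eff}\}/\log T}.$$

For $\alpha\le d$, the factor $\log T$ can be omitted.

Use the policy of [9] when $K\le K_{\rm eff}$ and the MIP otherwise. Theorems 1 and 2 then show that, for fixed $B$, the minimax regret over all families of $K$ functions is

$$\tilde\Theta\Big(\sqrt{T\min\{K,K_{\rm eff}\}}\Big).$$

Its supremum over $K$ is

$$\tilde\Theta\big(T^{\frac12+\frac d{4\alpha}}\big)\ \text{ for }\ \frac d2<\alpha\le d,\qquad\tilde\Theta\big(T^{\frac12+\frac d{2\alpha+2d}}\big)\ \text{ for }\ \alpha\ge d.$$

The coarsest sketch dominates in the first regime, and the finest in the second.

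**Remark 1.** These rates also hold for infinite arm sets, which can be replaced by a finite $1/T$-net in the supremum norm. The condition $\alpha>d/2$ is necessary: for $\alpha\le d/2$, the proof of Theorem 2 gives linear regret with $K=T$.

### C. Regret Bounds for Monotone Reward Functions

We now return to the reward functions of [1].

**Theorem 3.** Let $d=1$ and $0<\gamma_2\le1$.

(i) Suppose that every $\mu_k$ is monotone and $\gamma_2$-Hölder with constant $D$. For every $K$ and $\boldsymbol\theta$, the MIP with suitable inputs satisfies
$$\mathrm{Reg}(\boldsymbol\theta,T)\le C_{D,\gamma_2}\,T^{1-\frac{\gamma_2}{2+2\gamma_2}}\log^2T.$$
For $\gamma_2=1$, the bound $C_D\,T^{3/4}\log^{3/2}T$ holds even without monotonicity.

(ii) For every $T$ there is a finite family of reward functions with
$$\tfrac14(\theta-\theta')\le\mu_k(\theta)-\mu_k(\theta')\le(\theta-\theta')^{\gamma_2}\qquad\text{for all }\theta\ge\theta'$$
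such that, with Bernoulli rewards, every policy has
$$\sup_{\boldsymbol\theta}\mathrm{Reg}(\boldsymbol\theta,T)\ge\tfrac1{448}\,T^{1-\frac{\gamma_2}{1+3\gamma_2}}.$$

For $\gamma_2=1$ both exponents equal $3/4$. The upper bound needs no condition on the inverse reward functions, while the lower bound uses functions with Lipschitz inverses. Thus, for Lipschitz rewards, the informativeness exponent of [1] does not affect the minimax rate once the parameter varies freely.

## VII. Extension: Reward Functions of Low Smoothness

Consider reward functions on $[0,1]^d$ that are only $\gamma$-Hölder, with $0<\gamma\le1$. When $d/\gamma$ is large they need not satisfy Assumption 1, but two neighboring problems still have regret $O(T^{1-1/(2+d/\gamma)})$.

- If the parameter is constant, keep one optimal arm for each point of a grid of size $O(\epsilon^{-d/\gamma})$ and apply [9].
- If $\theta_t$ is revealed after each step, run exponential weights on an $\epsilon$-net of the arms, whose logarithmic size is $O(\epsilon^{-d/\gamma})$.

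Both methods give $O(\epsilon T+\sqrt{T\epsilon^{-d/\gamma}})$. When the parameter is both varying and hidden, the exponent is exponentially closer to one.

**Theorem 4.** Let $0<\gamma\le1$, and let $r\ge1$ be an integer with $3r+1<d/\gamma$. For all sufficiently large $T$, there are at most $T$ reward functions on $[0,1]^d$, each $\gamma$-Hölder with constant 1, such that with Bernoulli rewards every policy has

$$\sup_{\boldsymbol\theta}\mathrm{Reg}(\boldsymbol\theta,T)\ge\tfrac1{16}\,T^{1-\frac1{2^r+2}}.$$

For Lipschitz rewards, an average regret of $\epsilon$ can therefore require $\epsilon^{-2^{\Omega(d)}}$ steps as $\epsilon\to0$. In dimension 32, the regret exponent is at least $1-1/1026$, against $1-1/34$ for the two neighboring problems.

The case $d=1$ shows the value of the monotonicity assumed in [1]. With it, the exponent is $1-\Theta(\gamma)$ by Theorem 3. Without it, the exponent is at least $1-2^{-\Omega(1/\gamma)}$ as $\gamma\to0$.

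The proof hides an unstructured MAB inside the model. Arms are low-degree polynomials, and parameters encode their restrictions to lines, as in low-degree testing [24]. A series sampled at a random level, as in unbiased simulation [25], then cancels exactly the information that one arm gives about another.

## VIII. Conclusion

We determined the minimax regret of global bandits with an arbitrarily varying parameter, up to logarithmic factors, for Sobolev reward functions and any number of arms. For scalar Lipschitz rewards and unrestricted arm sets it is $\tilde\Theta(T^{3/4})$. Three questions remain open. The exponents in Theorem 3 do not match when $\gamma_2<1$. In the setting of Theorem 4, we do not know whether regret $T^{1-c}$ is attainable for any $c>0$. Finally, we do not know an efficient implementation of the MIP for exponentially large arm sets.

## IX. Appendices

### A. Preliminaries

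We use three published results.

**(F1)** [19] Let $w$ be a finitely valued random vector in a Euclidean space, let $W$ be an independent standard Brownian motion, and let $Z(u)=uw+W(u)$. Then
$$\mathsf I(w;Z(u))=\tfrac12\int_0^u\mathbb E\big\|w-\mathbb E[w\mid Z(u')]\big\|^2du'.$$

**(F2)** [20] For finite-rank operators on Hilbert spaces, list the eigenvalues $\lambda_n$ with algebraic multiplicity in order of decreasing modulus, and the singular values $\sigma_n$ in decreasing order. Then $RR'$ and $R'R$ have the same nonzero eigenvalues, and
$$\sum_n|\lambda_n(R)|^2\le\sum_n\sigma_n(R)^2,\qquad\prod_{i\le n}|\lambda_i(RR')|\le\prod_{i\le n}\sigma_i(R)\sigma_i(R').$$

**(F3)** [21] Let $f(x,\nu)$ be convex and continuous in $x$ on a convex set, and linear in $\nu$ on a finite-dimensional simplex. Then $\inf_x\sup_\nu f=\sup_\nu\inf_xf$.

Definition 1 and $2^J<4\Lambda$ give
$$N_j2^j=(4\sqrt T)^{1/s}\,2^{j(1-1/s)}\le CK_{\rm eff}\qquad(1\le j\le J).\tag{1}$$

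### B. Proof of Proposition 1

(i) Let $e_1,e_2,\dots$ be the real orthonormal trigonometric basis on $[-1,1]^d$ with normalized measure, ordered by the length of the frequency $\xi_i$. Then $|e_i|\le\sqrt2$ and $i\le(2|\xi_i|+1)^d$. Hence $\phi_i=B(1+|\xi_i|^2)^{-\alpha/2}e_i$ satisfies $|\phi_i|\le CBi^{-s}$. The real part of a minimizing expansion of $\mu_k$ gives $w_k$.

(ii) Let $\beta=\min\{1,(\alpha-d/2)/2\}$. Since $|e_i(\theta)-e_i(\theta')|\le C(|\xi_i||\theta-\theta'|)^\beta$,
$$\|\phi(\theta)-\phi(\theta')\|^2\le CB^2|\theta-\theta'|^{2\beta}\sum_\xi(1+|\xi|^2)^{\beta-\alpha}.$$
The sum is finite because $\alpha-\beta>d/2$. A grid of mesh $(CBT^2)^{-1/\beta}$ therefore suffices. ∎

### C. Proof of Proposition 2

Let $f$ be the even 2-periodic extension of $\mu$, with Fourier coefficients $c_\xi$. It has the same Hölder constant, and $\sum|c_\xi|^2\le1$.

(i) Parseval's identity for $f'$ gives $\sum\pi^2\xi^2|c_\xi|^2\le D^2$.

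(ii) The total variation of $f$ over a period is at most 2. Hence, for $h>0$,
$$\sum_\xi4\sin^2(\pi\xi h/2)|c_\xi|^2=\tfrac12\int_{-1}^1|f(x+h)-f(x)|^2dx\le Dh^{1+\gamma_2}.$$
Taking $h=2^{-j-1}$ gives $\sum_{2^j\le|\xi|<2^{j+1}}|c_\xi|^2\le D2^{-j(1+\gamma_2)}$. On this block $1+\xi^2\le5\cdot4^j$. The squared norm is thus at most $1+5D\sum_{j\ge0}4^{-j\delta}\le1+5D/\delta$. ∎

### D. Preliminary Results

**Lemma 1.** Let $w\in V$, $\theta\in\Theta_0$ and $Q$ be finitely valued random variables. Let $W$ be a standard Brownian motion in $V$ independent of them. Put $Z(u)=uw+W(u)$ and $m(u)=\mathbb E[w\mid Q,Z(u)]$. For every $j\ge1$ there is a deterministic $u\in[2^{j-1},2^j]$ such that
$$\mathbb E\big\|\mathbb E[w-m(u)\mid\theta]\big\|^2\le4H2^{-j}.$$

*Proof.* Let $m'(u)=\mathbb E[w\mid Q,\theta,Z(u)]$. Given $(w,Q)$, the variables $\theta$ and $Z(u)$ are independent. The chain rule, (F1) applied conditionally, and Pythagoras' theorem give

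$$\begin{aligned}H\ge\mathsf I(\theta;Z(2^j)\mid Q)&=\mathsf I(w;Z(2^j)\mid Q)-\mathsf I(w;Z(2^j)\mid Q,\theta)\\&=\tfrac12\int_0^{2^j}\mathbb E\|m'(u)-m(u)\|^2du.\end{aligned}$$

So the integrand is at most $4H2^{-j}$ at some $u\in[2^{j-1},2^j]$. Since $\mathbb E[w-m(u)\mid\theta]=\mathbb E[m'(u)-m(u)\mid\theta]$, Jensen's inequality completes the proof. ∎

The next lemma bounds a trace through two factorizations of the same matrix.

**Lemma 2.** Let $x,y,g,\psi$ be square-integrable random vectors in $V$ with $\mathbb E[xy^\top]=\mathbb E[g\psi^\top]=:\Sigma$. Suppose that
$$\operatorname{tr}\big(\mathbb E[xx^\top]\,\mathbb E[yy^\top]\big)\le a^2,\qquad\mathbb E\|g\|^2\le b^2,\qquad\lambda_n\big(\mathbb E[\psi\psi^\top]\big)\le B_1^2n^{-2s}\ \text{ for all }n.$$
Then, for every real $N\ge1$,
$$|\operatorname{tr}\Sigma|\le a\sqrt N+CB_1b\,N^{1/2-s}.$$

*Proof.* For a random vector $x$, define $R_x:L_2\to V$ by $R_xf=\mathbb E[fx]$. Then $R_xR_y^*=\mathbb E[xy^\top]$.

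The nonzero eigenvalues of $\Sigma=R_xR_y^*$ are those of $R_y^*R_x$. The squared Hilbert–Schmidt norm of the latter is $\operatorname{tr}(R_xR_x^*R_yR_y^*)\le a^2$. By (F2),
$$\sum_n|\lambda_n(\Sigma)|^2\le a^2.$$

We also have $\Sigma=R_gR_\psi^*$, with $\sum_i\sigma_i(R_g)^2\le b^2$ and $\sigma_i(R_\psi)\le B_1i^{-s}$. By (F2) and the AM–GM inequality,
$$|\lambda_n(\Sigma)|\le\Big(\prod_{i\le n}\sigma_i(R_g)\sigma_i(R_\psi)\Big)^{1/n}\le\frac b{\sqrt n}\,B_1(n!)^{-s/n}\le e^sB_1b\,n^{-s-1/2}.$$

The trace is the sum of the eigenvalues. Use the first bound and the Cauchy–Schwarz inequality for $n\le N$. Use the second bound for $n>N$, where the series converges because $s>1/2$. ∎

**Lemma 3.** Let $(k^*,\theta)$ have any law on $\mathcal K\times\Theta_0$. Let $A$ be independent of this pair and have the law of $k^*$. Given these three variables, let $Y\sim\mathrm{Ber}(\mu_A(\theta))$. Let $G_j=\mathsf I(S_j;A,Y)$, where $S_j$ is the sketch of $k^*$ with independent noise. Then
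$$\mathbb E[\mu_{k^*}(\theta)-\mu_A(\theta)]\le\sum_{j=1}^J\kappa_jG_j+\rho,\qquad\rho:=CBJ\sqrt{HK_{\rm eff}/T}.$$

*Proof.* Put $w=w_{k^*}$ and $Z(u)=uw+W(u)$, where $W$ is a standard Brownian motion in $V$ independent of everything else. Let $\psi$ be the orthogonal projection of $\phi(\theta)$ onto $V$.

*Step 1: Decomposition.* For times $u_j\in[2^{j-1},2^j]$, define a filtration as follows. The field $\mathcal G_0$ is trivial. For $1\le j<J$, the field $\mathcal G_j$ is generated by the path of $Z$ up to $u_j$. The field $\mathcal G_J$ is generated by the path up to $u_J$ and by $Q(k^*)$. Put
$$m_j=\mathbb E[w\mid\mathcal G_j],\qquad g_j=\mathbb E[w-m_j\mid\theta].$$

The path of $Z$ on $[0,u]$ is determined by $Z(u)$ and a Brownian bridge that is independent of $(k^*,\theta,A,Y,Z(u))$. So $m_j$ depends on the path only through $Z(u_j)$. Apply Lemma 1, with constant $Q$ for $j<J$ and with $Q=Q(k^*)$ for $j=J$, to choose the $u_j$ so that
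$$\mathbb E\|g_j\|^2\le4H2^{-j}\qquad(0\le j\le J).\tag{2}$$
The case $j=0$ holds because $\|w\|\le1$.

Since $A$ is independent of $\theta$ and $\mathbb Ew_A=m_0$,
$$\mathbb E[\mu_{k^*}(\theta)-\mu_A(\theta)]=\sum_{j=1}^J\mathbb E\langle m_j-m_{j-1},\psi\rangle+\mathbb E\langle w-m_J,\phi(\theta)\rangle.\tag{3}$$

*Step 2: One resolution.* Fix $j\ge1$ and set
$$x=m_j-m_{j-1},\qquad y=\mathbb E[\psi\mid\mathcal G_j]-\mathbb E\psi,\qquad g=\mathbb E[x\mid\theta]=g_{j-1}-g_j.$$
The vector $x$ is centered and $\mathcal G_j$-measurable, and $\psi$ is a function of $\theta$. Hence $\mathbb E[xy^\top]=\mathbb E[x\psi^\top]=\mathbb E[g\psi^\top]$. We check the three conditions of Lemma 2.

First, orthogonality of martingale increments gives $\mathbb E[xx^\top]\preceq\mathbb E[ww^\top]=\mathbb E[w_Aw_A^\top]$. Independence of $A$ gives $\langle w_A,y\rangle=\mathbb E[Y\mid A,\mathcal G_j]-\mathbb E[Y\mid A]$. By Pinsker's inequality,
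$$\operatorname{tr}\big(\mathbb E[xx^\top]\mathbb E[yy^\top]\big)\le\mathbb E\langle w_A,y\rangle^2\le\tfrac12\mathsf I(\mathcal G_j;A,Y)\le G_j.$$
For the last inequality, extend the path to time $2^j$ and discard the independent bridge. What remains is $2^{-j/2}Z(2^j)$, together with $Q(k^*)$ if $j=J$, and this is a copy of $S_j$.

Second, (2) gives $\mathbb E\|g\|^2\le CH2^{-j}$.

Third, fix $n\ge1$ and let $n'=\lfloor n/2\rfloor$. The projections onto $V$ of the first $n'$ coordinate vectors span a subspace of dimension at most $n'$. The squared distance from $\psi$ to this subspace is at most $\sum_{i>n'}\phi_i(\theta)^2\le CB^2n^{1-2s}$. Therefore
$$\tfrac n2\,\lambda_n(\mathbb E[\psi\psi^\top])\le\sum_{i>n'}\lambda_i(\mathbb E[\psi\psi^\top])\le CB^2n^{1-2s},$$
so we may take $B_1=CB$.

Lemma 2 with $N=N_j$ now gives
$$\mathbb E\langle x,\psi\rangle\le\sqrt{N_jG_j}+CB\sqrt{H2^{-j}}\,N_j^{1/2-s}.$$
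We have $\sqrt{N_jG_j}\le\kappa_jG_j+N_j/(4\kappa_j)$. By the definitions of $N_j$ and $\kappa_j$,
$$\frac{N_j}{4\kappa_j}=2^{-j/2}N_j^{1/2-s}=\frac14\sqrt{N_j2^j/T}.$$
By (1), the $j$th term of (3) is at most $\kappa_jG_j+CB\sqrt{HK_{\rm eff}/T}$.

*Step 3: The remainder.* If $Q(k)=k$, then $m_J=w$ and the last term of (3) vanishes. Otherwise $\Lambda=T^{1/(2s+2)}$. Let $n=2^J$. The label determines the first $n$ coordinates of $w$ to within $1/T$, so these coordinates contribute at most $CBn/T$. Conditioning on $\theta$ and using (2), the other coordinates contribute
$$\mathbb E\sum_{i>n}g_{J,i}\,\phi_i(\theta)\le\sqrt{4H/n}\cdot CBn^{1/2-s}.$$
Since $n^{1+s}\le CT$, the total is at most $CB\sqrt H\Lambda^{-s}$. Finally, $T\Lambda^{-2s}=T^{1/(2s)}\Lambda^{1-1/s}\le K_{\rm eff}$, so the remainder is at most $CB\sqrt{HK_{\rm eff}/T}$. ∎

### E. Proof of Theorem 1

We first show that, for every $v$,
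$$\inf_{\pi,\Delta}\ \max_{k\in\mathcal K,\,\theta\in\Theta_0}\Gamma_v(\pi,\Delta;k,\theta)\le\rho.\tag{4}$$
By (F3), applied in the convex parametrization of Section V, it suffices to bound $\inf_{\pi,\Delta}\mathbb E\,\Gamma_v(\pi,\Delta;k^*,\theta)$ for each law of $(k^*,\theta)$.

Let $p$ be the law of $k^*$, and let $p^+$ be its conditional law given $(A,Y)$. As a function of $(A,Y)$, $p^+$ does not depend on $\pi$, and $\mathbb Ep^+=p$. Thus
$$\mathbb E\,\Gamma_v=\mathbb E[\mu_{k^*}(\theta)-\mu_A(\theta)]+\mathbb E\big[F(v+\Delta)-\langle p^+,v+\Delta\rangle\big]-\big(F(v)-\langle p,v\rangle\big),$$
where $\Delta=\Delta(A,Y)$.

Since $U$ is continuous and concave, convex duality gives $U(p')=\inf_{v'}\{F(v')-\langle p',v'\rangle\}$ for every distribution $p'$. We may optimize $\Delta(a,y)$ separately for each $(a,y)$, which yields
$$\inf_\Delta\mathbb E\,\Gamma_v\le\mathbb E[\mu_{k^*}(\theta)-\mu_A(\theta)]+\mathbb EU(p^+)-U(p).$$
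The right side is affine in $\pi$, so we may let $\pi\to p$. Given $k^*$, the sketch $S_j$ is independent of $(A,Y)$. Hence
$$U(p)-\mathbb EU(p^+)=\sum_j\kappa_j\big(\mathsf I(k^*;S_j)-\mathsf I(k^*;S_j\mid A,Y)\big)=\sum_j\kappa_jG_j.$$
Lemma 3 now gives (4). The infimum in (4) is finite because $F(v+\Delta)-\Delta_k\ge v_k$.

Next, let $\boldsymbol\theta\in\Theta_0^T$, fix an arm $k$, and put $\Phi_t=F(v_t)-v_{t,k}\ge0$. Given $I_t$ and the past, $Y_t$ is Bernoulli with mean $\mu_{I_t}(\theta_t)$. By (4),
$$\mathbb E[\mu_k(\theta_t)-\mu_{I_t}(\theta_t)]\le\rho+1/T+\mathbb E[\Phi_t-\Phi_{t+1}].$$
Summing over $t$ gives $\mathrm{Reg}(\boldsymbol\theta,T)\le T\rho+1+\max_pU(p)$.

By (F1), the Gaussian part of $S_j$ carries at most $2^{j-1}$ nats. The label carries at most $2^J\log(2T+1)$ nats. Since $\kappa_j2^j=\sqrt{TN_j2^j}$ and $J\le C\log T$, (1) gives
$$\max_pU(p)\le C\sqrt{TK_{\rm eff}}\,\log T.$$
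With $H\le C\log(BT)$, this proves the theorem for sequences on the grid.

For a general sequence, round each $\theta_t$ as in Proposition 1(ii). The policy uses only the pairs $(I_t,Y_t)$, so the two runs can be coupled to agree with probability at least $1-1/T$. Their regrets then differ by at most 4. ∎

### F. Proof of Theorem 2

All our lower bounds use Lemma 4 in Appendix I. Write $[M]=\{1,\dots,M\}$. Let $L\ge1$ and $M\ge2$ be integers, put $N=ML$, and suppose that
$$M^L\le K,\qquad LN^s\le\sqrt T.\tag{5}$$

Split $\Theta$ into cubes of side $1/m$, where $m=\lceil N^{1/d}\rceil$, and index $N$ of them by $(l,i)\in[L]\times[M]$. Fix a smooth function with values in $[0,1]$ that is supported inside the open unit cube and equals 1 at its center. Let $\chi_{l,i}$ be its rescaling to cube $(l,i)$. For $k\in[M]^L$, define
$$\mu_k=\tfrac12+\epsilon\sum_{l=1}^L\chi_{l,k_l},\qquad\epsilon=c\sqrt{NL/T}\le c.$$
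Duplicate arms if necessary to reach $K$. This does not help the learner.

Extend the sum of bumps by zero to $[-1,1]^d$. The supports are disjoint, so for $r=0$ and $r=\lceil\alpha\rceil$ its periodic Sobolev norm of order $r$ is at most $C\sqrt L\,m^{r-d/2}$. Hölder's inequality for the Fourier coefficients gives the same bound for $r=\alpha$. By (5),
$$\|\mu_k\|_\alpha\le\tfrac12+C\epsilon\sqrt L\,N^{s-1/2}\le1$$
when $c$ is small.

For $b\in[M]^L$, let $P_b$ be uniform on the centers of the cubes $(l,b_l)$. Then $\int\mu_k\,dP_b=\frac12+\frac\epsilon L|\{l:k_l=b_l\}|$. For $c\le1/8$, Lemma 4 gives regret at least $\frac c4\sqrt{TML^2}$. It remains to choose $L$ and $M$.

*Case 1: $s\le1$ or $\Lambda\le\log_2T$.* Take $L=1$ and $M=\min\{K,\lfloor T^{1/(2s)}\rfloor\}$. Then (5) holds, and $M\ge2$ for large $T$. The claim follows because $K_{\rm eff}=T^{1/(2s)}$ if $s\le1$, and $K_{\rm eff}\le T^{1/(2s)}\log_2T$ otherwise.

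*Case 2: $s>1$ and $\Lambda>\log_2T$.* Take $L=\lfloor\Lambda/\log_2T\rfloor$ and $M=\lfloor T^{1/(2s)}L^{-1-1/s}\rfloor$. Since $L\le T^{1/(2s+2)}/2$, we have $M\ge2$. Also $M^L\le T^L\le2^\Lambda\le K$ and $L(ML)^s\le\sqrt T$. Finally,
$$ML^2\ge\tfrac12T^{1/(2s)}L^{1-1/s}\ge cK_{\rm eff}/\log T.$$

For Remark 1, let $\alpha\le d/2$ and take $L=1$, $M=T$ and a small constant $\epsilon$. The norm bound still holds because $N^{s-1/2}\le1$, and Lemma 4 gives regret at least $\epsilon T/4$. ∎

### G. Proof of Theorem 3

(i) For $\gamma_2=1$, apply Proposition 2(i) and Theorem 1 with $\alpha=1$. In general, take $\delta=\gamma_2/(4\log T)$ and $\alpha=(1+\gamma_2)/2-\delta$. Then $\alpha$ lies in the compact interval $[\frac12+\frac{\gamma_2}4,1]$, and Proposition 2(ii) allows $B=C_{D,\gamma_2}\sqrt{\log T}$. Moreover $\frac1{4\alpha}\le\frac1{2+2\gamma_2}+\delta$ and $T^\delta\le e$. Theorem 1 gives the claim.

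(ii) Write $\gamma=\gamma_2$, and set
$$L=\lceil T^{\gamma/(1+3\gamma)}\rceil,\qquad M=\lceil2L^{1/\gamma-1}\rceil,\qquad h=\frac1{2ML+1},\qquad\epsilon=\frac1{28L}.$$
For $l\in[L]$ and $i\in[M]$, let $x_{l,i}=((l-1)M+i)h<1/2$. Let $r_x$ be the ramp that equals 0 up to $x-h$, equals 1 from $x$ on, and is linear in between. For $k\in[M]^L$, define
$$\mu_k(\theta)=\frac{1+\theta}4+\epsilon\sum_{l=1}^L\big(r_{x_{l,k_l}}(\theta)+r_{1-x_{l,k_l}}(\theta)\big).$$
These functions take values in $[0,1]$ and have slope at least $1/4$.

Split $[0,2MLh]$ into $2L$ consecutive blocks of length $Mh$. Exactly one ramp of $\mu_k$ rises in each block. An interval of length $z\le1$ meets the interiors of at most $2+3Lz$ blocks, and each ramp rises by at most $\min\{1,z/h\}$ on it. Since $h^{-\gamma}\le9L$, the increment of $\mu_k$ on the interval is at most
$$z/4+2\epsilon(z/h)^\gamma+3L\epsilon z\le z^\gamma.$$

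For any two of the points $x_{l,i}$, say $x$ and $x'$,
$$(r_x+r_{1-x})(x')+(r_x+r_{1-x})(1-x')=\mathbf 1\{x'\ge x\}+1+\mathbf 1\{x'\le x\}=2+\mathbf 1\{x=x'\}.$$
Let $P_b$ be uniform on the $2L$ points $x_{l,b_l}$ and $1-x_{l,b_l}$. Then
$$\int\mu_k\,dP_b=\frac38+\epsilon L+\frac\epsilon{2L}\,|\{l:k_l=b_l\}|.$$
Since $T\le L^{3+1/\gamma}$, we have $(\epsilon/2)^2T\le ML^2/64$. Lemma 4, with $\epsilon/2$ in place of $\epsilon$, gives regret at least $\epsilon T/8\ge T^{1-\gamma/(1+3\gamma)}/448$. ∎

### H. Proof of Theorem 4

Let $q_0=(256T)^{1/(2^r+2)}$, and choose a prime $q\in[q_0,2q_0]$. Put $\eta=r/q$ and $n=q^{3r+1}$. Since $(3r+1)\gamma/d<1$, for large $T$ we have
$$32\,\eta\,n^{\gamma/d}\le1.\tag{6}$$

The arms are the multilinear polynomials in $r$ variables over $\mathbb F_q$. There are $K=q^{2^r}$ of them, and $K\le T$ for large $T$. Let $x(a,b)$ be the fraction of points of $\mathbb F_q^r$ at which $a$ and $b$ agree. By the Schwartz–Zippel lemma, $x(a,b)\le\eta<1/2$ when $a\ne b$.

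*Step 1: A small unbiased estimate of $x(1-x)$.* A *message* is a triple $\omega=(z,z',P)$, where $z,z'\in\mathbb F_q^r$ and $P$ is a univariate polynomial of degree at most $r$. There are $n$ messages. Let $x_a(\omega)$ be the fraction of $\tau\in\mathbb F_q$ with $a(z+\tau z')=P(\tau)$. Both sides have degree at most $r$ in $\tau$, so $x_a(\omega)\in\{0,1/q,\dots,r/q,1\}$. Therefore
$$y_a(\omega):=\frac q{q-1}\,x_a(\omega)\big(1-x_a(\omega)\big)\in[0,\eta].$$
This is the probability that the two sides agree at $\tau$ and disagree at $\tau'$, for a uniform pair $\tau\ne\tau'$.

Let $\mathcal M_b$ be the law of the message with independent uniform $z,z'$ and $P(\tau)=b(z+\tau z')$. For $\tau\ne\tau'$, the points $z+\tau z'$ and $z+\tau'z'$ are independent and uniform. Writing $x=x(a,b)$, we obtain
$$\mathbb E_{\mathcal M_b}\,x_a=x,\qquad\mathbb E_{\mathcal M_b}\,y_a=x(1-x).$$

*Step 2: An exact equality test.* For $j\ge0$ and a tuple of messages $\boldsymbol\omega=(\omega_0,\dots,\omega_j)$, define
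$$f_a(\boldsymbol\omega)=2^{j+1}\binom{2j}j\big(2x_a(\omega_0)-1\big)\prod_{i=1}^jy_a(\omega_i).$$
Then $|f_a(\boldsymbol\omega)|\le2(8\eta)^j$. Draw $j$ with probability $2^{-j-1}$, and then draw $\omega_0,\dots,\omega_j$ independently from $\mathcal M_b$. By Step 1,
$$\mathbb Ef_a=(2x-1)\sum_{j\ge0}\binom{2j}j\big(x(1-x)\big)^j=\frac{2x-1}{\sqrt{1-4x(1-x)}}=\begin{cases}1&\text{if }a=b,\\-1&\text{if }a\ne b.\end{cases}\tag{7}$$

*Step 3: Embedding in the cube.* For each $j\ge0$, split $[2^{-j-1},2^{-j}]^d$ into $\lceil n^{1/d}\rceil^{(j+1)d}$ equal cubes. Their side is $h_j\ge(4n^{1/d})^{-(j+1)}$. Give each tuple $\boldsymbol\omega$ of length $j+1$ its own cube, with center $\theta_{\boldsymbol\omega}$. Define
$$\mu_a(\theta)=\frac12+\frac1q\sum_{\boldsymbol\omega}f_a(\boldsymbol\omega)\Big(1-\frac{2|\theta-\theta_{\boldsymbol\omega}|}{h_j}\Big)_+,$$
where $j+1$ is the length of $\boldsymbol\omega$.

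At most one summand is nonzero at any point, so $|\mu_a-1/2|\le2/q$. A tent at level $j$ has $\gamma$-Hölder constant at most $2h_j^{-\gamma}$, and any two points involve at most two tents. By (6), the Hölder constant of $\mu_a$ is at most
$$\frac8q\,\sup_{j\ge0}\,(8\eta)^j(4n^{\gamma/d})^{j+1}\le\frac{32\,n^{\gamma/d}}q\le1.$$

Let $P_b$ be the law of $\theta_{\boldsymbol\omega}$ for the random tuple of Step 2. By (7),
$$\int\mu_a\,dP_b=\frac12-\frac1q+\frac2q\,\mathbf 1\{a=b\}.$$
Apply Lemma 4 with $L=1$, $M=K$ and $\epsilon=2/q$. Its condition holds because $q^{2^r+2}\ge256T$. The regret is at least $T/(2q)\ge T^{1-1/(2^r+2)}/16$. ∎

### I. Auxiliary Lemma

This is the standard multi-task form of the MAB lower bound [22], [23]. We include the proof for completeness.

**Lemma 4.** Let the arm set be $[M]^L$ with $M\ge2$. Let $\epsilon>0$ and $\frac14\le c_0\le c_0+\epsilon\le\frac34$. Suppose that for every $b\in[M]^L$ there is a distribution $P_b$ on $\Theta$ such that
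$$\int\mu_k\,dP_b=c_0+\frac\epsilon L\sum_{l=1}^L\mathbf 1\{k_l=b_l\}\qquad\text{for all }k.$$
If $\epsilon^2T\le ML^2/64$ and rewards are Bernoulli, then every policy has $\sup_{\boldsymbol\theta}\mathrm{Reg}(\boldsymbol\theta,T)\ge\epsilon T/4$.

*Proof.* Draw the $\theta_t$ i.i.d. from $P_b$. The learner then faces a stochastic Bernoulli MAB with the displayed means. Let $\mathbb E_b$ denote expectation in this MAB, and let $n_{l,i}$ count the steps at which the $l$th entry of the selected arm is $i$.

Fix $l$ and the entries of $b$ other than $b_l$. Let $\mathbb E_0$ refer to the Bernoulli MAB in which the $l$th indicator is removed from the means. This MAB does not depend on $b_l$. The Kullback–Leibler divergence of its history law with respect to that under $b$ is at most $\frac{16}3(\epsilon/L)^2\,\mathbb E_0n_{l,b_l}$. By the inequalities of Pinsker and Jensen,
$$\frac1M\sum_{b_l=1}^M\mathbb E_b\,n_{l,b_l}\le\frac TM+\frac{T\epsilon}L\sqrt{\frac{8T}{3M}}\le\frac{3T}4.$$

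The expected regret against arm $b$ is $\frac\epsilon L\sum_l(T-\mathbb E_bn_{l,b_l})$. Its average over $b$ is therefore at least $\epsilon T/4$. The supremum over parameter sequences is at least this average. ∎

## References

[1] O. Atan, C. Tekin and M. van der Schaar, "Global bandits," arXiv:1503.08370, 2015.

[2] A. J. Mersereau, P. Rusmevichientong and J. N. Tsitsiklis, "A structured multiarmed bandit problem and the greedy policy," *IEEE Trans. Automatic Control*, 2009.

[3] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," *NIPS*, 2014.

[4] A. Slivkins, Y. Xu and S. Zuo, "Greedy algorithm for structured bandits: A sharp characterization of asymptotic success/failure," arXiv:2503.04010, 2025.

[5] O.-A. Maillard and S. Mannor, "Latent bandits," *ICML*, 2014.

[6] J. Hong et al., "Non-stationary latent bandits," arXiv preprint, 2020.

[7] M.-F. Balcan, A. Blum, N. Haghtalab and A. D. Procaccia, "Commitment without regrets: Online learning in Stackelberg security games," *EC*, 2015.

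[8] S. Bubeck, N. Cesa-Bianchi and S. M. Kakade, "Towards minimax policies for online linear optimization with bandit feedback," *COLT*, 2012.

[9] J.-Y. Audibert and S. Bubeck, "Minimax policies for adversarial and stochastic bandits," *COLT*, 2009.

[10] A. Pacchiano, N. S. Chatterji and P. L. Bartlett, "Online learning with kernel losses," arXiv:1802.09732, 2018.

[11] S. Takemori and M. Sato, "Approximation theory based methods for RKHS bandits," *ICML*, 2021.

[12] S. Iwazaki, "Nearly optimal algorithms for adversarial kernelized bandits," arXiv:2605.10299, 2026.

[13] Y.-J. Zhang, H. Qiu, J. Scarlett and K. Jamieson, "Near-optimal regret in adversarial kernel bandits," arXiv:2605.26585, 2026.

[14] D. Russo and B. Van Roy, "An information-theoretic analysis of Thompson sampling," *JMLR*, 2016.

[15] S. Dong and B. Van Roy, "An information-theoretic analysis for Thompson sampling with many actions," *NeurIPS*, 2018.

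[16] A. Gouverneur, B. Rodríguez-Gálvez, T. J. Oechtering and M. Skoglund, "Chained information-theoretic bounds and tight regret rate for linear bandit problems," arXiv:2403.03361, 2024.

[17] T. Lattimore and A. György, "Mirror descent and the information ratio," *COLT*, 2021.

[18] A. El Alaoui and A. Montanari, "An information-theoretic view of stochastic localization," *IEEE Trans. Information Theory*, 2022.

[19] D. Guo, S. Shamai and S. Verdú, "Mutual information and minimum mean-square error in Gaussian channels," *IEEE Trans. Information Theory*, 2005.

[20] B. Simon, *Trace Ideals and Their Applications*, 2nd ed., AMS, 2005.

[21] M. Sion, "On general minimax theorems," *Pacific J. Mathematics*, 1958.

[22] P. Auer, N. Cesa-Bianchi, Y. Freund and R. E. Schapire, "The nonstochastic multiarmed bandit problem," *SIAM J. Computing*, 2002.

[23] A. Cohen, T. Hazan and T. Koren, "Tight bounds for bandit combinatorial optimization," *COLT*, 2017.

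[24] R. Rubinfeld and M. Sudan, "Robust characterizations of polynomials with applications to program testing," *SIAM J. Computing*, 1996.

[25] C.-H. Rhee and P. W. Glynn, "Unbiased estimation with square root convergence for SDE models," *Operations Research*, 2015.
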